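\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\bM}{\mathbf M}\newcommand{\bW}{\mathbf W}\newcommand{\bA}{\mathbf A}
\newcommand{\bY}{\mathbf Y}\newcommand{\bB}{\mathbf B}\newcommand{\bx}{\mathbf x}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}\newcommand{\ii}{\mathrm i}
\newcommand{\Was}{\mathsf W_1}\newcommand{\sv}{\mathsf s}\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\title{Rank Rigidity and Optimal Generation\\ of Weighted Random Dot Product Graphs}
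\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted random dot product graph (WRDPG) model requires that each moment of the edge weights form a low-rank matrix, and leaves the weight distributions otherwise unspecified. We determine how accurately these distributions can be learned, and the graph regenerated, from one network with $N$ nodes. The key is a rigidity theorem. If all integer moments have rank at most $d$ and the weights are sub-Weibull with parameter $\theta<2$, then the moment matrix of every \emph{complex} order in the right half-plane has rank at most $2d/(2-\theta)$, and this factor is sharp. As a result, the entire distributions of the edges, each observed once, can be estimated with average Wasserstein error of order $\sqrt{d/N}$. This is optimal even for binary graphs, and it needs no smoothness, eigengap or incoherence condition. We also find the minimax exponent when the $k$-th moment has rank up to $dk^a$. It is $1/2$ on the triangle $\theta+2a\le2$, and $(2-\theta)/(2-\theta+2a)$ on the rest of the strip $\theta\le2$. For $\theta>2$ no estimator is uniformly consistent. The same rates are optimal for graph generation, and the fitted model yields a consistent bootstrap for weighted subgraph statistics.
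\end{abstract}

\noindent\textbf{Keywords:} Random weighted graph $\cdot$ Random dot product graph $\cdot$ Moment problem $\cdot$ Mellin transform $\cdot$ Minimax estimation

\section{Introduction}

In many networks an edge carries a count, a duration or a volume, and its variability matters as much as its average. To simulate such a network one needs the distribution of every edge weight. The data, however, contain only one draw from each of these distributions.

Latent position models address this by sharing information between edges. In the Random Dot Product Graph (RDPG), the probability of an edge is the inner product of two nodal vectors, which can be recovered by spectral embedding \cite{athreya}. Weighted versions either fix a parametric family \cite{deford} or constrain only the mean weights \cite{gallagher}. Marenco, Bermolen, Fiori, Larroca and Mateos \cite{wrdpg} proposed a nonparametric model for the whole distribution. In their weighted (W)RDPG, node $i$ has a sequence of vectors $\bx_i[k]\in\R^d$, and
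\[
\E[W_{ij}^k]=\bx_i^\top[k]\bx_j[k],\qquad k=1,2,\dots
\]
They study the spectral estimator of $\bx_i[k]$ for each fixed $k$, and generate new graphs by fitting a distribution to finitely many estimated moments. They leave open the control of moment truncation and the validity of resampling, and they suggest letting the dimension depend on $k$.

Behind these problems lies one question: \emph{how well does a single WRDPG determine its own distribution?} Estimates of individual moments suggest a poor answer. Even on $[0,1]$, the first $K$ moments fix a distribution only to Wasserstein accuracy $1/K$, and the standard stability bound amplifies their errors exponentially in $K$ \cite{kong}. This route gives a rate of $1/\log N$.

Existing results on distribution-valued arrays use other kinds of structure. Xu, Jog and Loh \cite{xu} recover communities in weighted block models. Dufour and Olhede \cite{dufour} estimate $\alpha$-H\"older decorated graphons with bounded weights at rate $N^{-2\alpha/(4\alpha+3)}$, $\alpha\le1$, in the loss used here. Feitelberg et al.\ \cite{feitelberg} assume Lipschitz latent factors and many samples per entry. Wang and Wong \cite{wang} assume low Tucker rank for an array of kernel mean embeddings. The WRDPG need not have any of these properties, since its row space may change with $k$ and every node may carry an infinite-dimensional parameter.

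\subsection{Proposed approach and contributions}

We replace the integer $k$ by a complex number $s$ and study the \emph{Mellin matrix} $\bM(s)=(\E[W_{ij}^s])$. The model makes no explicit assumption about it at non-integer $s$. Our contributions are as follows.

(i) \emph{Rigidity.} Low rank at the integers forces low rank in the whole right half-plane, with a sharp inflation factor that depends only on the tails. When the dimensions grow with $k$, the singular values of $\bM(s)$ decay rapidly beyond an explicit index (Theorem~\ref{thm:rigid}).

(ii) \emph{Minimax rates.} On vertical lines the Mellin transform is an isometry, so spectral estimates of $\bM(s)$ can be inverted without amplifying the noise. For fixed dimension and tail parameter $\theta<2$, this gives the optimal rate $\sqrt{d/N}$. For $\theta\le2$ and dimensions $dk^a$, the minimax risk is $N^{-\kappa+o(1)}$, where
\begin{equation}\label{eq:kappa}
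\kappa=\begin{cases}\dfrac12,&\theta+2a\le2,\\[8pt]\dfrac{2-\theta}{2-\theta+2a},&\theta+2a>2\end{cases}
\end{equation}
(Theorem~\ref{thm:minimax}). To our knowledge, no guarantee for the edge distributions of a WRDPG was previously available.

(iii) \emph{Generation.} Sampling from the estimated distributions achieves these rates, and no generator improves on them. It also gives a consistent bootstrap (Section~\ref{sec:gen}).

Several of our tools are classical. Counting zeros of an analytic function at the integers is the method of Carlson, M\"untz and Fuchs \cite{boas,fuchs}. We apply it to determinants, whose zeros have high multiplicity. Low-rank denoising is standard \cite{chatterjee}, and Mellin inversion is used in multiplicative deconvolution \cite{brenner}. For bounded weights and fixed $d$, one can also come within a logarithm of our rate by Chebyshev moment matching \cite{musco}, since the $k$-th Chebyshev moment matrix has rank at most $kd+1$. Rigidity removes this extra factor $k$, and it applies to unbounded weights.

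Section~\ref{sec:model} specifies the model and the estimator. Section~\ref{sec:results} contains the main results, and Section~\ref{sec:gen} applies them to graph generation. Technical proofs are in the appendices.

\subsection*{Notational conventions}

We write $\|\bA\|$ and $\|\bA\|_F$ for the spectral and Frobenius norms. The $r$-th singular value is $\sv_r(\bA)$, taken to be zero if $r$ exceeds the size of $\bA$, and $[\bA]_r$ is the singular value decomposition truncated at rank $r$. The matrix $f(\bW)$ has entries $f(W_{ij})$ off the diagonal and zeros on it. Throughout, $s=\sigma+\ii t$ with $\sigma\ge0$.

For a signed measure $\gamma$, we write $|\gamma|$ for its variation, $\|\gamma\|$ for the mass of $|\gamma|$, and $\gamma[k]$ for its $k$-th moment. Its image under $w\mapsto\lambda w$ is $\mathsf D_\lambda\gamma$. The Wasserstein distance $\Was(P,Q)$ is the supremum of $\int f\,d(P-Q)$ over $1$-Lipschitz $f$. It equals the $L^1$ distance between the survival functions. Constants $c,C>0$ may change from line to line and never depend on $N$.

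\section{Weighted RDPG model}\label{sec:model}

\subsection{Model specification}

We condition on the latent positions. The model is then a symmetric array $P=(P_{ij})_{i,j\le N}$ of distributions on $[0,\infty)$, and we observe independent weights $W_{ij}=W_{ji}\sim P_{ij}$ for $i<j$. An atom at zero represents an absent edge. The distribution $P_{ii}$ pairs a latent position with itself and is never sampled. Define
\[
\bM(s)=\Big(\int_{(0,\infty)}w^s\,P_{ij}(dw)\Big)_{i,j\le N}.
\]
Fix an integer $d\ge1$ and real numbers $a,\theta\ge0$.

\begin{assumption}[Latent dimensions]\label{as:rank}
For every integer $k\ge1$, the matrix $\bM(k)$ is positive semidefinite (PSD) and has rank at most $dk^a$.
\end{assumption}

\begin{assumption}[Sub-Weibull weights]\label{as:tail}
Every $P_{ij}$ belongs to the set $\cP_\theta$ of distributions $Q$ on $[0,\infty)$ with $\int w^p\,dQ\le p^{\theta p}$ for all real $p\ge1$.
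\end{assumption}

The case $a=0$ is the model of \cite{wrdpg}, and $a>0$ allows moment-specific dimensions. Up to the unit of weight, Assumption~\ref{as:tail} is their tail condition with a common constant \cite{vladimirova}. Bounded weights have $\theta=0$, and weights with a moment-generating function have $\theta=1$. Our upper bounds never use the PSD property, so they also cover heterophilous graphs. Our lower bounds respect it.

The set $\cP_\theta$ is convex and compact for $\Was$. A common dilation of all weights preserves Assumption~\ref{as:rank}. Hence in constructions it suffices to bound the $p$-th moments by $(Cp^\theta)^p$, at the price of a factor $C$ in $\Was$.

The loss and the minimax risk are
\[
\mathcal L(\hat P,P)=\binom N2^{-1}\sum_{i<j}\Was(\hat P_{ij},P_{ij}),\qquad
R_N(\theta,a,d)=\inf_{\hat P}\sup_P\E\,\mathcal L(\hat P,P),
\]
where the supremum is over arrays satisfying both assumptions.

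\subsection{Estimation of edge distributions}\label{sec:est}

Let $a=0$ and $\theta<2$. The survival function $S_{ij}(w)=P_{ij}((w,\infty))$ satisfies
\begin{equation}\label{eq:surv}
\int_0^\infty S_{ij}(w)w^{s-1}\,dw=M_{ij}(s)/s,\qquad\sigma>0 .
\end{equation}
This suggests three steps.
\begin{enumerate}
\item Let $\bW^{(s)}$ be the entrywise power, and put $\hat\bM(s)=[\bW^{(s)}]_r$ with $r=\lfloor2d/(2-\theta)\rfloor$.
\item For $\sigma\in\{\frac12,\frac32\}$ define, as an $L^2$ Fourier integral,
\[
\hat S^\sigma_{ij}(w)=\re\frac1{2\pi}\int_\R\frac{\hat M_{ij}(\sigma+\ii t)}{\sigma+\ii t}\,w^{-\sigma-\ii t}\,dt .
\]
Let $\hat S_{ij}$ equal $\hat S^{1/2}_{ij}$ on $(0,1]$ and $\hat S^{3/2}_{ij}$ on $(1,\infty)$.
\item Let $\hat P_{ij}$ be an element of $\cP_\theta$ whose survival function is closest to $\hat S_{ij}$ in $L^1$.
\end{enumerate}
Ties are always broken measurably. Section~\ref{sec:upper} gives a windowed version for the other regimes.

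\subsection{Examples}

An Erd\H os--R\'enyi graph with an arbitrary weight distribution has $d=1$. For a richer example, give each node an arbitrary distribution $\mu_i$ on $[0,1]$. Let $W_{ij}=Z_{ij}Z_{ji}$, where the $Z_{ij}\sim\mu_i$ are independent over ordered pairs. Then $\bx_i[k]=\mu_i[k]$, so again $d=1$, although there are $N$ unknown distributions. Even when the $\mu_i$ are point masses, the matrix $(S_{ij}(w))$ can have full rank. Thus low rank of the moments does not pass to histograms or distribution functions.

Growing dimensions arise from familiar families. If $W_{ij}$ is Poisson with mean $\mathbf z_i^\top\mathbf z_j$ and $\mathbf z_i\in\R^q$, its $k$-th moment is a polynomial of degree $k$ in the mean. Hence $\rank\bM(k)\le\binom{k+q}q$, and one can take $a=q$.

\section{Asymptotic results}\label{sec:results}

\subsection{Rank rigidity}

\begin{theorem}\label{thm:rigid}
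Let Assumptions~\ref{as:rank} and \ref{as:tail} hold.
\begin{enumerate}
\item[(a)] If $a=0$ and $\theta<2$, then $\rank\bM(s)\le 2d/(2-\theta)$ whenever $\re s\ge0$.
\item[(b)] Suppose that $\theta<2$ and put $b=2a/(2-\theta)$, or that $(\theta,a)=(2,0)$ and put $b=1$. For each $\beta>b$ and $\sigma>0$ there is $C=C(\theta,a,d,\beta,\sigma)$ such that
\[
\sv_r(\bM(\sigma+\ii t))\le CN\big((1+|t|)\,r^{-1/\beta}\big)^{2\sigma}\qquad\text{for all }r\ge1,\ t\in\R .
\]
\item[(c)] The factor in (a) is sharp. For $0<\theta\le2$ and every $n$, there is an $n$-block model with $a=0$ and $d\le(1-\theta/2)n+3$ such that $\rank\bM(s)\ge n-1$ for all non-integer $s$ with $\re s>0$.
\end{enumerate}
\end{theorem}

So bounded weights give rank at most $d$, and exponential tails give rank at most $2d$. At $s=0$, part (a) says that the connection probabilities $\mathbb P(W_{ij}>0)$ form a low-rank matrix. This is needed to embed the binarized graph, as is done in \cite[Section 4.3]{wrdpg}, but it is not among the model's assumptions.

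The main step is a three-lines inequality that takes the zeros of determinants into account.

\begin{lemma}\label{lem:strip}
Let Assumption~\ref{as:tail} hold, let $K,r\ge1$ be integers and let $0\le\delta<1$. Suppose that $\rank\bM(k)\le\delta r$ for $1\le k<K$. Then for $0<\sigma<K$, with an absolute constant $C$,
\[
\sv_r(\bM(s))\le N K^{\theta\sigma}\Big(\frac{C(1+|s|)}K\Big)^{2\sigma(1-\delta)} .
\]
\end{lemma}

\begin{proof}
We may assume $r\le N$. Let $\mathbf U,\mathbf V$ contain the first $r$ left and right singular vectors of $\bM(s)$. Keep them fixed, and put
\begin{equation}\label{eq:det}
D(z)=\det\big(\mathbf U^*\bM(z)\mathbf V/N\big),\qquad\text{so that}\quad|D(s)|\ge\big(\sv_r(\bM(s))/N\big)^r .
\end{equation}
The function $D$ is bounded and continuous on the strip $0\le\re z\le K$, and analytic inside it. We have $|D|\le1$ on $\re z=0$ and $|D|\le K^{\theta Kr}$ on $\re z=K$.

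At an integer $1\le k<K$, the matrix in \eqref{eq:det} has a kernel of dimension at least $m=\lceil(1-\delta)r\rceil$. After a constant change of basis, $m$ of its columns vanish at $k$. So $D$ has a zero of order at least $m$ there.

Put $\alpha=\pi/(2K)$ and $B_k(z)=\sin(\alpha(k-z))/\sin(\alpha(k+z))$. In the strip, $B_k$ has no pole and a single simple zero at $k$. Since $|\sin(x+\ii y)|^2=\sin^2x+\sinh^2y$,
\begin{equation}\label{eq:blaschke}
1-|B_k(z)|^2=\frac{\sin(2\alpha k)\sin(2\alpha\re z)}{|\sin(\alpha(k+z))|^2}.
\end{equation}
Thus $|B_k|\le1$, with equality on both boundary lines, and $|B_k|\to1$ at infinity. The function $D(z)K^{-\theta rz}\prod_{k<K}B_k(z)^{-m}$ is therefore analytic and bounded in the strip, with modulus at most $1$ on its boundary. The maximum principle for a strip and \eqref{eq:det} give
\[
\sv_r(\bM(s))\le NK^{\theta\sigma}\prod_{1\le k<K}|B_k(s)|^{1-\delta}.
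\]

For $1+|s|\le k\le K/2$, Taylor expansion of the sines in \eqref{eq:blaschke} yields
\[
-\log|B_k(s)|\ge\frac{1-|B_k(s)|^2}2\ge\frac{2\sigma}k\Big(1-\frac{C|s|}k-\frac{Ck^2}{K^2}\Big).
\]
The sum over these $k$ is at least $2\sigma\big(\log\frac K{1+|s|}-C\big)$. This also holds if the range is empty. The remaining factors have modulus at most one, and the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rigid}}]
(a) Let $r>2d/(2-\theta)$ and $\delta=d/r$, so that $2(1-\delta)>\theta$. Letting $K\to\infty$ in Lemma~\ref{lem:strip} gives $\sv_r(\bM(s))=0$ for $\sigma>0$. Continuity gives the case $\sigma=0$.

(b) Since $\|\bM(s)\|\le C_\sigma N$, it suffices to consider large $r$. If $a=0$ and $\theta<2$, use (a). If $a>0$ and $\theta<2$, choose $\delta>0$ with $(2-2\delta-\theta)/a\ge2/\beta$. Then apply Lemma~\ref{lem:strip} with $K=\lfloor(\delta r/d)^{1/a}\rfloor$, which exceeds $\sigma$ for large $r$. The endpoint $(\theta,a)=(2,0)$ is treated in Appendix~\ref{app:end}.

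(c) For real $|\omega|<\pi/2$,
\begin{equation}\label{eq:gamma}
\Gamma(\theta s+1)e^{\ii\omega\theta s}=\int_0^\infty u^{\theta s}\,e^{-\ii\omega}\exp(-ue^{-\ii\omega})\,du .
\end{equation}
Let $\ell$ be the largest even integer strictly below $\theta n/2$. For $1\le i\le n$ put
\[
G_i(s)=\Gamma(\theta s+1)\prod_{j=1}^\ell\sin\frac{\pi(s-i-j)}n .
\]
The product is a combination of the functions $e^{\ii\pi ms/n}$, $|m|\le\ell$, whose coefficients have absolute sum at most one. By \eqref{eq:gamma}, $G_i(s)=\int_0^\infty u^{\theta s}q_i(u)\,du$, where $|q_i(u)|\le e^{-\tau u}$ and $\tau=\cos(\pi\ell/(n\theta))>0$. Since $G_i$ is real for real $s$, we may take $q_i$ real.

Between blocks $i$ and $j$, use the image under $u\mapsto u^\theta$ of the measure $\frac\tau2(e^{-\tau u}+1_{\{i=j\}}q_i(u))\,du$, and put the remaining mass at zero. After a dilation these distributions lie in $\cP_\theta$. The Mellin matrix of the blocks is a multiple of the all-ones matrix plus a nonzero multiple of $\operatorname{diag}(G_i(s))$.

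At an integer $k\ge1$, exactly $\ell$ of the $G_i(k)$ vanish. The others are positive, because $\ell$ is even. So $\bM(k)$ is PSD with rank at most $n-\ell+1\le(1-\theta/2)n+3$. At non-integer $s$ no $G_i(s)$ vanishes, and the rank is at least $n-1$.
\end{proof}

\subsection{Minimax rates}\label{sec:upper}

\begin{theorem}\label{thm:minimax}
\leavevmode
\begin{enumerate}
\item[(a)] Let $a=0$ and $\theta<2$. With absolute constants $c,C>0$, the estimator of Section~\ref{sec:est} satisfies
\[
\E\,\mathcal L(\hat P,P)\le C\sqrt{\frac d{(2-\theta)N}}
\]
for all $N\ge2$, and $R_N(\theta,0,d)\ge c\sqrt{d/N}$ whenever $d\le\sqrt N$.
\item[(b)] For fixed $\theta\le2$, $a\ge0$ and $d\ge1$, we have $R_N(\theta,a,d)=N^{-\kappa+o(1)}$, with $\kappa$ as in \eqref{eq:kappa}.
\item[(c)] For $\theta>2$, we have $R_N(\theta,a,d)\ge c_\theta>0$ for all $N,a,d$.
\end{enumerate}
\end{theorem}

In (a), each distribution is learned on average as if its edge had been observed about $N/d$ times. In (b), the dimension may grow like $k^{1-\theta/2}$ without changing the exponent, but no faster. Part (c) reflects the classical indeterminacy of the Stieltjes moment problem.

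We prove the upper bounds here and the lower bounds in Section~\ref{sec:lower}. The next three lemmas are proved in Appendix~\ref{app:tech}. The first handles the noise.

\begin{lemma}\label{lem:denoise}
Let $f$ be complex valued, with $\int|f|^4dP_{ij}\le v^4$ for all $i,j$ and some $v\ge1$. Suppose that $\bA=(\int f\,dP_{ij})$ is within Frobenius distance $1$ of a matrix of rank at most $r$, where $r\ge1$. Then $\E\|[f(\bW)]_r-\bA\|_F^2\le Cv^2rN$, with $C$ absolute.
\end{lemma}

Theorem~\ref{thm:rigid}(b) is strongest for large $\sigma$, where $w^s$ is insensitive to small weights. To use it at every scale, we localize in $\log w$. For $x,t\in\R$ let
\[
g_{x,t}(w)=e^{-(\log w-x)^2/2}\,w^{\ii t},\quad g_{x,t}(0)=0,\qquad A_Q(x,t)=\int g_{x,t}\,dQ,
\]
and let $\bA(x,t)=(A_{P_{ij}}(x,t))$.

\begin{lemma}\label{lem:window}
In the setting of Theorem~\ref{thm:rigid}(b), fix $\beta>b$ and $\varepsilon>0$. For $N\ge N_0(\theta,a,d,\beta,\varepsilon)$, $|x|\le\log N$ and $t\in\R$, the matrix $\bA(x,t)$ is within Frobenius distance $1$ of a matrix of rank at most
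\[
r(x,t)=\big\lceil N^\varepsilon(1+|t|)^\beta(1+e^{-x/2})^\beta\big\rceil .
\]
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $0<\varepsilon\le1$, $1\le T\le\sqrt N$ and $I=[-2\log T,\varepsilon\log N]$. Define
\[
\|\Delta\|_*^2=\int_I\int_{|t|\le Te^{x/2}}\frac{e^{2x}|\Delta(x,t)|^2}{1+t^2}\,dt\,dx .
\]
Then all $Q,Q'\in\cP_2$ satisfy $\Was(Q,Q')\le C_\varepsilon N^\varepsilon/T+C\sqrt{\log N}\,\|A_Q-A_{Q'}\|_*$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}: upper bounds}]
(a) For $\sigma\in\{\frac12,\frac32\}$, Theorem~\ref{thm:rigid}(a) and Lemma~\ref{lem:denoise} give $\E\|\hat\bM(s)-\bM(s)\|_F^2\le CrN$, uniformly in $t$. By \eqref{eq:surv} and Plancherel's theorem in the variable $\log w$,
\[
\E\sum_{i,j}\int_0^\infty|\hat S^\sigma_{ij}-S_{ij}|^2w^{2\sigma-1}dw\le\frac1{2\pi}\int_\R\frac{CrN}{\sigma^2+t^2}\,dt\le CrN .
\]
By Cauchy--Schwarz on $(0,1]$ and on $(1,\infty)$,
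\[
\|\hat S_{ij}-S_{ij}\|_{L^1}\le\|\hat S^{1/2}_{ij}-S_{ij}\|_{L^2(dw)}+\|\hat S^{3/2}_{ij}-S_{ij}\|_{L^2(w^2dw)} .
\]
The projection step at most doubles the $L^1$ error. Hence the average of $\E\,\Was(\hat P_{ij},P_{ij})^2$ is at most $Cr/N$, which proves the claim.

(b) If $\theta=2$ and $a>0$, then $\kappa=0$, and the point mass at zero is an estimator with risk at most $1$. In all other cases $\kappa=1/(1+\max\{b,1\})$. Fix $\beta>\max\{b,1\}$ and $\varepsilon\in(0,1]$, and put $T=N^{-0}N^{1/(1+\beta)}\le\sqrt N$.

Set $\hat\bA(x,t)=[g_{x,t}(\bW)]_{r(x,t)}$, and let $\hat P_{ij}$ minimize $\|\hat A_{ij}-A_Q\|_*$ over $Q\in\cP_\theta$. By Lemmas~\ref{lem:denoise} and \ref{lem:window}, the average over edges of $\E\|\hat A_{ij}-A_{P_{ij}}\|_*^2$ is at most
\[
CN^{\varepsilon-1}\int_Ie^{2x}(1+e^{-x/2})^\beta(Te^{x/2})^{\beta-1}dx\le CN^{\varepsilon(\beta+5)/2}\,\frac{T^{\beta-1}}N=\frac{CN^{\varepsilon(\beta+5)/2}}{T^2}.
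\]
Indeed, apart from the factor $T^{\beta-1}$, the integrand is $O(e^{3x/2})$ for $x\le0$ and $O(e^{(\beta+3)x/2})$ for $x\ge0$. The projection again at most doubles the error. Lemma~\ref{lem:smooth} now bounds the risk by $N^{O(\varepsilon)}/T$ for large $N$. Let $\varepsilon\downarrow0$ and $\beta\downarrow\max\{b,1\}$.
\end{proof}

\begin{remark}[Counts and signed weights]
If the weights lie on a fixed lattice, project onto the distributions in $\cP_\theta$ supported there. Total variation is then bounded by a constant times $\Was$, so the upper bounds hold in total variation.

For real weights with $a=0$, suppose that $|W_{ij}|$ satisfies Assumption~\ref{as:tail} with $\theta<1$, as Gaussian weights do. The matrices $\E|W_{ij}|^s$ and $\E[\operatorname{sgn}(W_{ij})|W_{ij}|^s]$ have rank at most $d$ at even and odd positive integers, respectively. Using only those zeros halves the exponent $2\sigma(1-\delta)$ in Lemma~\ref{lem:strip}. So both matrices have rank at most $d/(1-\theta)$ for $\sigma>0$. Their half-sum and half-difference are the Mellin matrices of the positive and negative parts of the weights. The proof of (a) again gives the rate $\sqrt{d/N}$.
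\end{remark}

\subsection{Lower bounds}\label{sec:lower}

To prove optimality for $a>0$, we hide many parameters in a perturbation whose first $K$ moments vanish. A companion measure keeps the later moment matrices PSD. The following lemma is proved in Appendix~\ref{app:ann}.

\begin{lemma}\label{lem:ann}
Let $\theta<2$. There are $c_\theta\in(0,\frac12)$ and $C_\theta$ with the following property. For every integer $K\ge1$ and $0<h\le c_\theta K^{\theta/2-1}$, there are finitely supported signed measures $\gamma,\eta$ on $[0,\infty)$ such that:
\begin{enumerate}
\item[(i)] $\gamma=\delta_1-\delta_{e^h}+\nu$ with $\|\nu\|\le\frac12$, and $\int w^pd|\gamma|\le(C_\theta p^\theta)^p$ for $p\ge1$;
\item[(ii)] $|\eta|\le|\gamma|$, $\gamma[k]=\eta[k]=0$ for $0\le k\le K$, and $\eta[k]\ge|\gamma[k]|$ for $k>K$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}: lower bounds}]
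For (a) and (b) we use Assouad's method \cite{tsybakov} with i.i.d.\ latent variables. With probability $1/2$ a node is an \emph{anchor}, with a uniform class $l\in\{1,\dots,\rho\}$. Otherwise it is a \emph{carrier}, with a uniform sign matrix $\xi\in\{\pm1\}^{\rho\times J}$. Types and classes are revealed to the estimator. The distribution of an edge between a carrier and an anchor of class $l$ will depend only on row $l$ of $\xi$.

Fix an edge and condition on its being of this kind, which has probability $1/2$. The expected number of anchors of class $l$ is then at most $1+N/\rho$. Suppose that:
\begin{itemize}
\item[(S)] rows at Hamming distance $H$ give edge distributions at $\Was$ distance at least $\alpha H$;
\item[(T)] flipping one sign in the row changes the distribution of the data by at most $1/2$ in total variation, on average over the other latent variables.
\end{itemize}
Decode the row by choosing the distribution nearest to the estimate. By (T), each sign is wrong with probability at least $1/4$. By (S) and the triangle inequality, the conditional risk on this edge is at least $\alpha J/8$. Hence $R_N\ge\alpha J/16$.

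\smallskip
(a) We use Bernoulli weights, so that $\bx_i[k]=\bx_i$ for all $k\ge1$. For $d\ge2$ let $J=1$, $\rho=d-1$ and $\zeta^2=c_0\rho/N$, with $c_0\le1/4$. Give anchors the position $\frac12(1,\mathbf e_l)$ and carriers the position $\frac12(1,\zeta\xi)$. Since $\rho\zeta^2\le c_0$, all edge probabilities lie in $[\frac18,\frac12]$.

Condition (S) holds with $\alpha=\zeta/2$. A flip changes the probabilities to anchors of one class by $\zeta/2$, and those to carriers by $\zeta^2/2$. The average Kullback--Leibler divergence is therefore at most $C((1+N/\rho)\zeta^2+N\zeta^4)\le Cc_0$. For small $c_0$, Pinsker's inequality gives (T). For $d=1$, take $\rho=1$ and the positions $\frac12$ and $\frac12(1+\zeta\xi)$. The divergence is then at most $CN\zeta^2=Cc_0$.

\smallskip
(b) Part (a) covers $\theta+2a\le2$, since the classes increase with $\theta$ and $a$. Now let $\theta<2$ and $a>0$. For a large constant $C_1$ and large $N$, put
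\[
K=\lceil N^{2/(2-\theta+2a)}\rceil,\quad J=\lceil C_1K^{1-\theta/2}\rceil,\quad\rho=\lfloor(K^a-1)/2\rfloor,\quad h=\frac1{2J},
\]
and $\lambda_m=e^{2mh}\in[1,e]$ for $1\le m\le J$. Take $\gamma,\eta$ from Lemma~\ref{lem:ann}. To each pair of nodes, equal or not, assign the signed measure
\[
G_{ij}=\begin{cases}
J^{-1}\sum_m\xi_{lm}\mathsf D_{\lambda_m}\gamma,&\text{carrier $\xi$, anchor $l$},\\[2pt]
1_{\{l=l'\}}\,\eta,&\text{anchors $l,l'$},\\[2pt]
2^{-K}J^{-2}\sum_{l,m,m'}\xi_{lm}\xi'_{lm'}\mathsf D_{2\lambda_m\lambda_{m'}}\eta,&\text{carriers $\xi,\xi'$}.
\end{cases}
\]
Each $G_{ij}$ has total mass zero. Since $\rho2^{-K}\le1$ for large $N$, its variation is dominated by
\[
\mu=|\eta|+J^{-1}\sum_m\mathsf D_{\lambda_m}|\gamma|+J^{-2}\sum_{m,m'}\mathsf D_{2\lambda_m\lambda_{m'}}|\eta|,\qquad1\le\|\mu\|\le8 .
\]
So $P_{ij}=(\mu+G_{ij})/\|\mu\|$ is a probability distribution, and its $p$-th moment is at most $(Cp^\theta)^p$.

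We check Assumption~\ref{as:rank}. For fixed $k$, let $\mathbf u_i=(J^{-1}\sum_m\xi_{lm}\lambda_m^k)_{l\le\rho}$ for a carrier, and $\mathbf u_i=\mathbf e_l$ for an anchor. Then $G_{ij}[k]$ is $\mathbf u_i^\top\mathbf u_j$ times the entry of
\[
\begin{pmatrix}2^{k-K}\eta[k]&\gamma[k]\\\gamma[k]&\eta[k]\end{pmatrix}
\]
indexed by the two node types, with carriers first. This matrix is zero for $k\le K$ and PSD for $k>K$. By the Schur product theorem, $\bM(k)$ is PSD. Its rank is $1$ for $k\le K$, and at most $1+2\rho\le k^a$ for $k>K$.

To check (S), take two rows $\xi,\xi'\in\{\pm1\}^J$ at Hamming distance $H$, and let
\[
f(w)=\sum_m\frac{\xi_m-\xi'_m}2\,\big(h-|\log(w/\lambda_m)|\big)_+ .
\]
The summands have non-overlapping supports in $[1,\infty)$. So $f$ is $1$-Lipschitz and $|f|\le h$. Moreover $f(\lambda_m)=h(\xi_m-\xi'_m)/2$ and $f(\lambda_me^h)=0$. By Lemma~\ref{lem:ann}(i), each $m$ with $\xi_m\ne\xi'_m$ satisfies
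\[
(\xi_m-\xi'_m)\int f\,d(\mathsf D_{\lambda_m}\gamma)\ge2(h-h/2)=h .
\]
Thus (S) holds with $\alpha=h/(8J)$.

A flip changes the distribution of an edge to an anchor of the relevant class by at most $C/J$ in total variation. It changes that of an edge to a carrier by at most $C2^{-K}$. The average total change is at most
\[
C(1+N/\rho)/J+CN2^{-K}\le C/C_1+o(1).
\]
So (T) holds for large $C_1$. We conclude that $R_N\ge c/J\ge cN^{-(2-\theta)/(2-\theta+2a)}$. For $\theta=2$ and $a>0$, use this bound for $\theta'<2$ and let $\theta'\uparrow2$.

\smallskip
(c) By \eqref{eq:gamma}, $\Gamma(\theta s+1)\sin(\pi s)=\int_0^\infty u^{\theta s}q(u)\,du$ for a real $q\ne0$ with $|q(u)|\le e^{-\tau u}$, where $\tau=\cos(\pi/\theta)>0$. Take the images under $u\mapsto u^\theta$ of the probability densities $\tau(e^{-\tau u}\pm q(u)/2)$. These two distributions are distinct, have the same moments, and are within $1/2$ in total variation. Choose one of them independently for each pair of nodes. Every $\bM(k)$ then has rank one, and each choice is misidentified with probability at least $1/4$.
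\end{proof}

\section{Graph generation}\label{sec:gen}

A generator maps the observed graph to a distribution on weighted graphs with the same nodes, possibly with dependent edges. We measure its error by the transport distance to the true distribution $\bigotimes_{i<j}P_{ij}$, with cost $\binom N2^{-1}\sum_{i<j}|W_{ij}-W'_{ij}|$. This error bounds the $\Was$ error in the distribution of every statistic that is $1$-Lipschitz for the cost. Simply copying the observed graph does not in general make it small.

\begin{corollary}
The minimax expected error of graph generation equals $R_N(\theta,a,d)$. Sampling edges independently from the estimators above attains the upper bounds of Theorem~\ref{thm:minimax}.
\end{corollary}

\begin{proof}
Let $\hat P_{ij}$ be the edge marginals of a generator. Every coupling with the true distribution costs at least $\mathcal L(\hat P,P)$. If the generated edges are independent, the product of the optimal edgewise couplings attains this cost.
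\end{proof}

The generators of \cite{wrdpg} use finitely many moments. The next statement quantifies the truncation error. It is a dual form of classical bounds in weighted approximation \cite{lubinsky}; see \cite{kong} for bounded weights.

\begin{proposition}
Let $\theta<2$. Any generator whose only input is the exact matrices $\bM(1),\dots,\bM(K)$ has error at least $cK^{\theta/2-1}$ on some model with $a=0$ and $d=1$.
\end{proposition}

\begin{proof}
Take $h=c_\theta K^{\theta/2-1}$ in Lemma~\ref{lem:ann}. The distributions $(|\gamma|\pm\gamma)/\|\gamma\|$ share their first $K$ moments. The $2$-Lipschitz test function $(h-|\log w|)_+$ shows that their distance is at least $ch$. The generator has the same output on the two corresponding Erd\H os--R\'enyi models.
\end{proof}

Hence a fixed number of moments leaves a nonvanishing worst-case error. Matching Theorem~\ref{thm:minimax}(a) would require at least order $N^{1/(2-\theta)}$ exact moments.

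Finally, consider resampling. Let $P_{ij}=P(z_i,z_j)$ for a fixed kernel and i.i.d.\ latent variables $z_i$. Let $\psi$ be a bounded Lipschitz function of a weighted graph on $m$ nodes, invariant under relabeling. Let $U(\bW)$ be its average over all $m$-node subgraphs, and put $\psi_1(z)=\E[\psi\mid z_1=z]$. To form a bootstrap graph, draw $I_1,\dots,I_N$ uniformly with replacement from the nodes. Then draw $W^*_{ij}\sim\hat P_{I_iI_j}$ independently, with $\hat P_{ii}=\delta_0$.

\begin{corollary}
Suppose that both assumptions hold almost surely for every $N$, with $\theta\le2$ and $\kappa>0$. Let $\hat P$ be one of the consistent estimators above. Then $\sqrt N(U(\bW)-\E U(\bW))$ converges in distribution to $\mathcal N(0,m^2\operatorname{Var}\psi_1(z_1))$. The conditional distribution of $\sqrt N(U(\bW^*)-\E[U(\bW^*)\mid\bW])$ converges weakly, in probability, to the same limit.
\end{corollary}

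\begin{proof}
We use the projection argument familiar from binary networks \cite{green,levin}. For each $m$-set $V$, subtract $\E\psi+\sum_{i\in V}(\psi_1(z_i)-\E\psi)$ from the value of $\psi$ on $V$. Two such remainders are uncorrelated unless their sets share two nodes. Therefore
\[
U-\E U=\frac mN\sum_i(\psi_1(z_i)-\E\psi)+O_{L^2}(N^{-1}),
\]
uniformly over kernels and latent distributions. This gives the first claim. It also applies conditionally to the bootstrap, whose projection we call $\hat\psi_1(i)$.

Let $\tilde\psi_1(i)$ be the same projection computed with $P_{ij}$ in place of $\hat P_{ij}$. Edgewise coupling gives $N^{-1}\sum_i|\hat\psi_1(i)-\tilde\psi_1(i)|\le C(\mathcal L(\hat P,P)+N^{-1})$. The variance bound for bounded $V$-statistics gives $\E|\tilde\psi_1(i)-\psi_1(z_i)|\le CN^{-1/2}$. So the empirical variance of the bounded numbers $\hat\psi_1(i)$ tends in probability to $\operatorname{Var}\psi_1(z_1)$. Lindeberg's theorem completes the proof.
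\end{proof}

\section{Conclusions}

The WRDPG is defined through integer moments, but for $\theta<2$ its low-rank structure extends to all complex moments. In fixed dimension this makes the full edge distributions as easy to estimate as the probabilities of a binary RDPG. With growing dimensions, the exponent $1/2$ persists exactly on the triangle $\theta+2a\le2$.

Our bounds concern the average error over edges and use known bounds on the dimensions and tails. We have not determined the $N^{o(1)}$ factors in Theorem~\ref{thm:minimax}(b). Sharp rates for sparse graphs, and the cost of discretizing the frequency integrals, also remain to be studied.

\appendix

\section{The endpoint $\theta=2$, $a=0$}\label{app:end}

We show that for $r>d$ and $\sigma>0$, with an absolute constant $C$,
\begin{equation}\label{eq:end}
\sv_r(\bM(s))\le3N\big(Cd(1+|s|)/r\big)^{2\sigma}.
\end{equation}
This implies the remaining case of Theorem~\ref{thm:rigid}(b).

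We use Fuchs' product \cite{fuchs}, $\Phi(s)=\prod_{k\ge1}\frac{k-s}{k+s}e^{2s/k}$. With $y_k=2k\sigma/(k^2+|s|^2)$,
\[
\log|\Phi(s)|=\sum_k\Big(\frac{2\sigma}k-\artanh y_k\Big)=2\sigma\log(1+|s|)+O(\sigma)-\Xi(s),
\]
where $\Xi(s)=\sum_k(\artanh y_k-y_k)\ge0$. If $|t|\ge\sigma$, then $y_k\le2^{-1/2}$, so $\Xi(s)\le C\sum_ky_k^2\le C\sigma$. If $|s|$ is half an odd integer, then $\Xi(s)\le\sum_k\chi(k/|s|)\le C|s|$. Here $\chi(u)=\log\frac{1+u}{|1-u|}-\frac{2u}{1+u^2}$, which is integrable on $(0,\infty)$ and monotone on each side of $1$.

Let $D$ be as in \eqref{eq:det}, for any fixed $\mathbf U,\mathbf V$ with $r$ orthonormal columns. Assumption~\ref{as:tail} gives
\begin{equation}\label{eq:triv}
|D(s)|\le\max\{1,\sigma\}^{2\sigma r}\le(3\sigma^{2\sigma})^r .
\end{equation}
Since $D$ vanishes to order at least $r-d$ at each positive integer, the function
\[
F(s)=D(s)\,\Phi(s)^{d-r}(1+s)^{-2ds}
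\]
is analytic for $\sigma>0$ and continuous for $\sigma\ge0$. Note that
\[
|1+s|^{2d\sigma}e^{-\pi d|t|}\le|(1+s)^{2ds}|\le|1+s|^{2d\sigma}.
\]

Put $T=r/d>1$ and consider the sector $|t|\le T\sigma$. On its boundary $|t|\ge\sigma$ and $d|t|=r\sigma$, so
\[
|F(s)|\le3^r\big(C_0\sigma/(1+|s|)\big)^{2\sigma r}\le3^r(C_0/T)^{2\sigma r}
\]
with $C_0$ absolute. On the arcs where $|s|$ is half an odd integer, the same estimates give $|F(s)|\le e^{O(|s|)}$. The sector has opening less than $\pi$. The Phragm\'en--Lindel\"of principle, applied to $F(s)(T/C_0)^{2rs}$, therefore gives $|F(s)|\le3^r(C_0/T)^{2\sigma r}$ throughout the sector.

Multiplying back, we get $|D(s)|^{1/r}\le3(C(1+|s|)/T)^{2\sigma}$ in the sector. Outside it, $\sigma\le|s|/T$, and the same bound follows from \eqref{eq:triv}. Choosing $\mathbf U,\mathbf V$ as in \eqref{eq:det} proves \eqref{eq:end}.

\section{Proofs of the estimation lemmas}\label{app:tech}

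\begin{proof}[Proof of Lemma~\ref{lem:denoise}]
Let $\bY=f(\bW)$. Lata\l a's theorem \cite{latala} states that a real matrix $\mathbf Z$ with independent centered entries satisfies
\[
\E\|\mathbf Z\|\le C\Big(\max_i\big(\textstyle\sum_j\E Z_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\E Z_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\E Z_{ij}^4\big)^{1/4}\Big).
\]
The Hoffmann-J\o rgensen inequality \cite[Chapter 6]{ledoux} gives $\E\|\mathbf Z\|^2\le C((\E\|\mathbf Z\|)^2+\E\max Z_{ij}^2)$, and the last term is at most $(\sum\E Z_{ij}^4)^{1/2}$. Apply both results to the real and imaginary parts of the strict upper triangle of $\bY-\bA$. The diagonal has norm at most $v$, so $\E\|\bY-\bA\|^2\le Cv^2N$.

Let $\bB$ have rank at most $r$ and satisfy $\|\bA-\bB\|_F\le1$. Since $\|\bY-[\bY]_r\|\le\|\bY-\bB\|$,
\[
\|[\bY]_r-\bA\|_F\le\sqrt{2r}\,\|[\bY]_r-\bB\|+1\le\sqrt{8r}\,(\|\bY-\bA\|+1)+1 .\qedhere
\]
\end{proof}

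\begin{remark}
The order $\sqrt N$ of the noise is unavoidable when the edge variances are bounded below, because $\|\mathbf Z\|\ge\|\mathbf Z\|_F/\sqrt N$. The polylogarithmic spectral norm bound stated in \cite[Appendix A]{wrdpg} cannot hold in that case, and we do not use it.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Fix $\sigma>2\beta/\varepsilon$. Put $L=\log N$, $\Lambda=L^2$, $u_m=2\pi m/\Lambda$ and $g(y)=g_{x,t}(e^y)$. Poisson summation for $g(y)e^{-\sigma y}$ gives
\begin{equation}\label{eq:poisson}
\sum_{n\in\mathbb Z}e^{-\sigma n\Lambda}g(y+n\Lambda)=\sum_{m\in\mathbb Z}c_me^{(\sigma+\ii u_m)y},\qquad
|c_m|=\frac{\sqrt{2\pi}}\Lambda e^{-\sigma x+\sigma^2/2-(u_m-t)^2/2}.
\end{equation}
In particular $\sum_m|c_m|\le Ce^{-\sigma x}$.

On the left, the terms with $n\ge1$ have total modulus $O(e^{-\sigma\Lambda})$. For $n\le-1$, use $e^{-z^2/2}\le Ce^{(\sigma+1)z}$. These terms have total modulus $O(e^{-\Lambda}N^{\sigma+1}e^{(\sigma+1)y})$. On the right, the terms with $|u_m-t|>L$ have total modulus $O(N^\sigma e^{-L^2/4}e^{\sigma y})$. Set $y=\log w$ and integrate \eqref{eq:poisson} against each $P_{ij}$ on $(0,\infty)$. We obtain, uniformly in $x$ and $t$,
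\[
\Big\|\bA(x,t)-\sum_{|u_m-t|\le L}c_m\bM(\sigma+\ii u_m)\Big\|_F=o(1).
\]

The sum has $O(L^3)$ terms. Truncate each matrix at rank $r_1=\lceil N^{\varepsilon/2}(1+|t|)^\beta(1+e^{-x/2})^\beta\rceil$. By Theorem~\ref{thm:rigid}(b), each truncation has Frobenius error at most
\[
CN^{3/2}\big((1+|t|)(1+L)r_1^{-1/\beta}\big)^{2\sigma}\le CL^{2\sigma}N^{3/2-\varepsilon\sigma/\beta}e^{\sigma x}.
\]
After multiplying by $|c_m|$ and summing, the error is $o(1)$. The resulting matrix has rank $O(L^3r_1)$, which is at most $r(x,t)$ for large $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $f$ be $1$-Lipschitz with $f(0)=0$. Put $\varphi(z)=e^{-z^2/2}$ and $f_x(y)=f(e^y)\varphi(y-x)$. Then
\begin{equation}\label{eq:part}
f(e^y)=\pi^{-1/2}\int_\R f_x(y)\varphi(y-x)\,dx,\qquad|f_x(y)|+|f_x'(y)|\le Ce^xe^{-(y-x)^2/4}.
\end{equation}
We integrate this identity against $Q-Q'$ on $(0,\infty)$, with $y=\log w$.

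The range $x<-2\log T$ contributes $O(T^{-2})$. For every $p>0$ we have $|f_x(y)\varphi(y-x)|\le C_pe^{(p+1)y-px}$. Taking $p=1/\varepsilon$ shows that the range $x>\varepsilon\log N$ contributes at most $C_\varepsilon/N$.

For $x\in I$ put $T_x=Te^{x/2}$. Fix a probability density with finite first absolute moment whose Fourier transform is supported in $[-1,1]$, such as a multiple of $(\sin(y/4)/y)^4$. Let $\tilde f_x$ be the convolution of $f_x$ with this density at scale $1/T_x$. By \eqref{eq:part}, $\|f_x-\tilde f_x\|_\infty\le Ce^{x/2}/T$. The integral of this bound over $I$ is at most $CN^\varepsilon/T$.

The Fourier transform of $\tilde f_x$ is supported in $[-T_x,T_x]$, and its Sobolev norm satisfies $\|\tilde f_x\|_{H^1}\le\|f_x\|_{H^1}\le Ce^x$. Fourier inversion and Cauchy--Schwarz give
\[
\Big|\int\tilde f_x(y)\varphi(y-x)\,d(Q-Q')\Big|\le Ce^x\Big(\int_{|t|\le T_x}\frac{|A_Q(x,t)-A_{Q'}(x,t)|^2}{1+t^2}\,dt\Big)^{1/2}.
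\]
Integrate over $I$, whose length is at most $2\log N$, and apply Cauchy--Schwarz once more.
\end{proof}

\section{Measures with vanishing moments}\label{app:ann}

\begin{proof}[Proof of Lemma~\ref{lem:ann}]
We use the Markov--Bernstein inequality of Freud and of Levin and Lubinsky \cite[Section 7]{lubinsky}. For $\alpha>1$ and every polynomial $q$ of degree at most $n$,
\[
\sup_{x\in\R}|q'(x)|e^{-|x|^\alpha}\le C_\alpha n^{1-1/\alpha}\sup_{x\in\R}|q(x)|e^{-|x|^\alpha}.
\]
For $\theta>0$, let $\Omega=[0,\infty)$ and $\omega(w)=\exp(w^{1/\theta})$. For $\theta=0$, let $\Omega=[0,4]$ and $\omega=1$. On real polynomials of degree at most $K$, put $\|q\|_\omega=\sup_\Omega|q|/\omega$. Then
\[
\sup_{1\le w\le2}|q'(w)|\le CK^{1-\theta/2}\|q\|_\omega .
\]
For $\theta>0$ this is the inequality above, applied to $q(x^2)$ with $\alpha=2/\theta$. For $\theta=0$ it is Bernstein's inequality on $[0,4]$.

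For small $c_\theta$, the functional $q\mapsto q(e^h)-q(1)$ therefore has norm at most $1/2$. The dual unit ball is the convex hull of the compact set consisting of $0$ and the functionals $q\mapsto\pm q(w)/\omega(w)$, $w\in\Omega$. So our functional is integration against a finitely supported $\nu$ with $\int\omega\,d|\nu|\le1/2$.

Consequently $\gamma=\delta_1-\delta_{e^h}+\nu$ annihilates polynomials of degree at most $K$. The moment bound in (i) follows from $w^p\le(\theta p)^{\theta p}\omega(w)$ when $\theta>0$, and from $w\le4$ when $\theta=0$.

To construct $\eta$, consider the space of signed measures on the support of $\gamma$ that annihilate these polynomials. Vandermonde matrices are invertible, so its nonzero elements of minimal support are the multiples of divided differences on $K+2$ points. Any vector in a subspace of $\R^n$ is a sum of minimal-support vectors of that subspace whose nonzero coordinates have the same signs as its own \cite{rockafellar}. Hence
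\[
\gamma=\sum_jc_j\Delta_j,\qquad|\gamma|=\sum_j|c_j|\,|\Delta_j|,
\]
where each $\Delta_j$ is such a divided difference. For $k>K$, the moment $\Delta_j[k]$ is the complete homogeneous symmetric polynomial of degree $k-K-1$ in its nodes. The nodes are nonnegative, so $\Delta_j[k]\ge0$. Thus $\eta=\sum_j|c_j|\Delta_j$ satisfies (ii).
\end{proof}

\end{document}
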